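# Differentially Private Release of Arbitrary Queries over Multiple Tables

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the private release of $k$ arbitrary, not necessarily linear, queries over $m$ tables whose tuples have different sensitivities. For a workload fixed in advance, and with no limit on running time, we determine the optimal worst-case error under $(\epsilon,\delta)$-differential privacy. It is an explicit function of $k$, $\epsilon$, and the sizes, widths and sensitivities of the tables, tight up to factors polynomial in $m$ and in logarithms. The lower bound assumes that $\delta$ is at most a suitable inverse polynomial and that tuples have at least logarithmic width.

The optimum is in general neither the error of the hardest table nor the error of treating all tables as one. Two tables of total size $S$ can be harder than either alone by a factor of about $S^{1/6}$. We find the exact exponent for every fixed $m$, and it tends to $1/4$. For one table, our lower bound shows that the boosting algorithm of Dwork, Rothblum and Vadhan is optimal for large workloads. We also characterize the deletion-based, instance-specific guarantees that are achievable for queries with no sensitivity bound.

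## 1 Introduction

The tuples of a relational database are not equally influential. One row of a small dimension table can move an answer much further than one row of a large fact table. A differentially private (DP) algorithm that calibrates to the largest sensitivity pays for it on every tuple.

Ghazi, Hu, Kumar and Manurangsi [11] addressed this for linear queries over a join. Their *join-as-one* algorithm treats the database as a single object. Their *uniformization* splits it into parts of similar sensitivity, releases each part separately, and adds the answers. The last step needs the query to be a sum over the parts. Queries with duplicate elimination, nested aggregation, recursion or optimization need not have this form. We therefore ask: when queries are arbitrary, how much can be gained from the fact that most tuples have low sensitivity?

### 1.1 Problem Definition

**Instances.** An instance is $\mathbf I=(R_1,\dots,R_m)$, where $R_i$ is a multiset of at most $n_i$ tuples from $\{0,1\}^{d_i}$. The positive integers $n_i,d_i$ are public. Let $S_i=n_id_i$ be the size of table $i$ in bits, and let $S=\sum_iS_i$.

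**Privacy.** Two instances are *neighboring in table $i$* if one is obtained from the other by adding one tuple to $R_i$. An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if
$$\Pr[\mathcal A(\mathbf I)\in O]\le e^\epsilon\Pr[\mathcal A(\mathbf I')\in O]+\delta$$
for all neighboring $\mathbf I,\mathbf I'$ and all events $O$.

**Queries.** A query is any real function of the instance. It has *sensitivities* $(\Delta_1,\dots,\Delta_m)$, with all $\Delta_i>0$, if $|q(\mathbf I)-q(\mathbf I')|\le\Delta_i$ for all neighbors in table $i$. A workload $\mathcal Q$ is a public list of $k$ queries, possibly with repetitions. The error of answers $(a_q)$ is $\max_q|a_q-q(\mathbf I)|$.

**Notation.** We assume $0<\epsilon\le1$, $0<\delta\le1/2$ and $S\ge3$. The failure probability is $\beta\in(0,1/2]$. Let
$$\ell=\lceil\ln(100\,mSk/(\beta\delta))\rceil .$$
The notation $\widetilde O,\widetilde\Theta$ hides factors polynomial in $m$ and $\ell$. It does not hide powers of the widths $d_i$.

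### 1.2 Prior Work

The basic result for arbitrary queries concerns a single table.

**Theorem 1.1 ([8]).** *For one table of $n$ tuples of $d$ bits, and any $k$ queries of sensitivity $\Delta$, there is an $(\epsilon,\delta)$-DP algorithm with error $\widetilde O(\Delta\sqrt{nd}/\epsilon)$.*

For linear queries the error improves to $\widetilde O(\Delta\, d^{1/4}\sqrt{n/\epsilon})$ [12, 13], and this is nearly optimal [3]. To our knowledge, the best lower bounds for arbitrary queries under approximate DP were those inherited from linear queries. Stronger bounds follow from packing arguments under pure DP [4] and concentrated DP [2]. Those arguments use databases that are far apart, which an approximately private algorithm can tell apart.

With several tables, Theorem 1.1 gives error $\widetilde O(\max_i\Delta_i\cdot\sqrt S/\epsilon)$. If each query is a sum of one function per table, applying it table by table gives $\widetilde O(\sum_i\Delta_i\sqrt{S_i}/\epsilon)$. This second bound is what a general form of uniformization would give. Algorithms for many join queries [6, 11] rely on the queries being sums over join results.

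For functions of unbounded sensitivity, accuracy can be measured against the values obtained after deleting a few tuples [10, 14]. See [1, 18] for recent work on such black-box evaluation over a single dataset.

### 1.3 Our Results

Our bounds are stated in terms of
$$
\varphi(t)=\max_{i:\,S_i\ge t}\ \Delta_i\min\{t/\epsilon,\ n_i\},
\qquad
\Phi=\sup_{1\le s\le k}\ \ \inf_{\sqrt s\le t\le s}\varphi(t).
$$
Here $s,t$ are real and an empty maximum is $0$.

**Theorem 1.2.** *For every workload of $k$ queries with sensitivities $(\Delta_i)$, there is an $(\epsilon,\delta)$-DP algorithm that outputs a synthetic instance $\widehat{\mathbf I}$ such that, with probability at least $1-\beta$,*
$$\max_q|q(\widehat{\mathbf I})-q(\mathbf I)|=O\big((m\ell)^{5/2}\,\Phi\big).$$

The algorithm takes exponential time. The lower bound holds under the conditions
$$
\delta\le\frac{\epsilon}{75}\,S^{-202\,\epsilon m}
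\qquad\text{and}\qquad
d_i\ge600\,m\ln S\ \text{ for all }i. \tag{$\star$}
$$
For fixed $m$ and $\epsilon$, the first condition covers $\delta=S^{-\omega(1)}$, the regime of the main lower bound in [11]. When $\epsilon=O(1/(m\log S))$, it only asks that $\delta$ be a small constant times $\epsilon$.

**Theorem 1.3.** *Assume $(\star)$. There is a workload of $k$ queries with sensitivities $(\Delta_i)$ such that any $(\epsilon,\delta)$-DP algorithm that has error at most $\xi$ with probability $0.9$ on every instance satisfies*
$$\xi=\Omega\big(\Phi/(m^3\log^2S)\big).$$

**One table.** For table $i$ alone, $\Phi$ equals
$$\Phi_i=\Delta_i\min\big\{n_i,\ \sqrt{\min\{k,S_i\}}/\epsilon\big\}.$$
So under $(\star)$, Theorem 1.1 is optimal whenever it improves on independent noise and on ignoring the data. Up to logarithmic factors in size and accuracy, nontrivial answers to large workloads need about $d/\epsilon^2$ tuples. Linear workloads need only about $\sqrt d/\epsilon$.

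**Two tables.** Let $n_1\le n_2$, $\Delta_1\ge\Delta_2$, $\epsilon=1$, $k\ge S$ and $d_1=d_2=d$. Within a factor $d$, the value of $\Phi$ is
$$
\max\Big\{\Delta_1\sqrt{n_1},\ \ \Delta_2\sqrt{n_2},\ \ \min\{\Delta_1\sqrt{n_2},\ \Delta_2n_1\}\Big\}. \tag{1}
$$
The third term pairs the sensitivity of each table with the size of the other. For example, take $n_2=n$, $\Delta_2=1$ and logarithmic width, and assume $(\star)$.

- If $n_1=n^{1/2}$ and $\Delta_1=n^{1/4}$, the optimal error is $\widetilde\Theta(n^{1/2})$. Theorem 1.1 gives about $n^{3/4}$, and so does discarding the small table.
- If $n_1=n^{2/3}$ and $\Delta_1=n^{1/6}$, each table alone admits error $\widetilde O(n^{1/2})$. Together they require $\widetilde\Theta(n^{2/3})$.

Thus the table-by-table bound is false for general queries. The next result says by how much it can fail.

**Corollary 1.4.** *Let $\theta_m=\frac{2^{m-1}-1}{2^{m+1}-2}$, so that $\theta_2=\frac16$, $\theta_3=\frac3{14}$ and $\theta_m\to\frac14$. Then*
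$$\max_i\Phi_i\le\Phi\le S^{\theta_m}\max_i\Phi_i .$$
*For every fixed $m$ there are parameters with $S$ arbitrarily large, $\epsilon=1$, and widths $\Theta(\log S)$ as required by $(\star)$, for which $\Phi=\Omega(S^{\theta_m}/\log S)\cdot\max_i\Phi_i$.*

Equation (1) and Corollary 1.4 are proved in Appendix A.

Finally, Theorem 5.1 removes the sensitivity assumption. It concerns arbitrary queries with finitely many values, where each answer must lie between values attained after deleting at most $\rho_i$ tuples from each table $i$. Under $(\star)$, it determines the achievable vectors $(\rho_i)$ up to factors polynomial in $m$ and in logarithms.

## 2 Preliminaries

**Basic mechanisms.** Adding Laplace noise $\mathrm{Lap}(\sigma)$ to a function of sensitivity $\Delta$ is $(\Delta/\sigma,0)$-DP [7], and $\Pr[|\mathrm{Lap}(\sigma)|>x]=e^{-x/\sigma}$. Drawing a candidate with probability proportional to $e^{\mathrm{score}}$ is $(2\Delta,0)$-DP if every score has sensitivity $\Delta$ [16].

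**Composition.** Fix a neighboring relation. Suppose step $j$ of an algorithm is $(\epsilon_j,0)$-DP for every value of the earlier outputs, where the $\epsilon_j$ are fixed in advance. With $\nu=\sum_j\epsilon_j^2$, the algorithm is $(\nu/2+\sqrt{2\nu\ln(1/\delta)},\delta)$-DP [2]. In particular, it is $(\epsilon,\delta)$-DP if
$$\nu\le\epsilon^2/(8\ell). \tag{2}$$

**Group privacy.** If $\mathbf I,\mathbf I'$ are joined by at most $g$ neighboring steps and $\mathcal A$ is $(\epsilon,\delta)$-DP, then iterating the definition gives
$$\Pr[\mathcal A(\mathbf I)\in O]\le e^{\epsilon g}\big(\Pr[\mathcal A(\mathbf I')\in O]+\delta/\epsilon\big). \tag{3}$$

**Radii.** For a vector $\rho$ of positive reals, call a query *$\rho$-Lipschitz* if it has sensitivities $(1/\rho_1,\dots,1/\rho_m)$. The following definition drives both bounds.

**Definition 2.1.** Table $i$ is *active* if $\rho_i<n_i$, and its *interval* is then $[\epsilon\rho_i,\ S_i]$. The vector $\rho$ is *blocked* if the intervals of the active tables cover $[\sqrt s,s]$ for some $s\in[1,k]$.

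**Lemma 2.2.** *Let $\xi>0$ and $\rho_i=\xi/\Delta_i$. Then $\rho$ is blocked if $\xi<\Phi$, and is not blocked if $\xi>\Phi$.*

*Proof.* If $\varphi(t)>\xi$, then the table attaining $\varphi(t)$ is active and its interval contains $t$. Conversely, if $t$ lies in the interval of an active table, then $\varphi(t)\ge\xi$. ∎

## 3 Substitution Algorithm

### 3.1 Algorithm for Two Tables

Consider a small, sensitive table $B$ and a large table $A$ of low sensitivity.

**A first attempt.** Boosting over the whole database takes about one noisy measurement per bit of $(B,A)$. Every measurement touches $B$, so the tuples of $B$ pay for the size of $A$.

**Our approach.** We look for a public table $B'$ with $q(B',A)\approx q(B,A)$, while $A$ stays private and unknown. The number of measurements needed depends only on the size of $B$. The price is that choosing $B'$ must consult $A$. This is affordable if the queries tolerate about one change to $A$ per bit of $B$. Once $B'$ is substituted, the workload depends on $A$ alone.

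Algorithm 1 implements this using the boosting-for-queries scheme of [8]. The difference from [8] is that the synopsis built in each round is a function of the remaining private tables. We allow $B$ and $A$ to be groups of tables. Let $\mathcal B$ be the set of possible contents of $B$, and let the integer $y$ bound the bit size of each table in $B$. Set
$$\alpha=1500\,m^{3/2}\ell^{5/2},\qquad T=4\ell+1,\qquad h=my\ell,\qquad M=50h.$$
Table $i$ has at most $(2^{d_i}+1)^{n_i}\le e^{2S_i}$ possible contents, so $|\mathcal B|\le e^h$.

> **Algorithm 1: Substitute$(\mathcal Q,B,A,y)$**
>
> For $\tau=1,\dots,T$:
>
> 1. Draw $q_1,\dots,q_M$ independently from $\mathcal Q$, with probabilities proportional to $W_\tau(q)=\exp\big(\sum_{\tau'<\tau}e_{\tau'}(q)\big)$.
> 2. Let $a_j=q_j(B,A)+\mathrm{Lap}(\alpha/(24\ell))$ for each $j$.
> 3. Draw $B_\tau\in\mathcal B$, giving $B'$ probability proportional to $\exp\big(-\frac{10h}{\alpha}\max_j|q_j(B',A)-a_j|\big)$.
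> 4. Let $e_\tau(q)$ be $|q(B_\tau,A)-q(B,A)|/\alpha-1$, clipped to $[0,1]$.
>
> Return the workload of queries $q'(\cdot)=\operatorname{median}_\tau\, q(B_\tau,\cdot)$, one for each $q\in\mathcal Q$.

The values $W_\tau$ and $e_\tau$ are not released. The returned workload is determined by $\mathcal Q$ and $B_1,\dots,B_T$. A median moves no more than its arguments do, so $q'$ obeys the same sensitivity bounds as $q$ on the tables of $A$.

**Lemma 3.1.** *With probability at least $1-3Te^{-4\ell}$, every $q\in\mathcal Q$ satisfies $|q'(A)-q(B,A)|\le2\alpha$.*

*Proof.* Fix a round and condition on the past. Say that $B'$ *misses* $q$ if $|q(B',A)-q(B,A)|>\alpha$. Call $B'$ *bad* if the queries it misses carry more than a tenth of the weight $W_\tau$. We exclude three events.

- Some bad $B'$ misses none of $q_1,\dots,q_M$. This has probability at most $e^h\,0.9^{50h}\le e^{-4\ell}$.
- Some noise value exceeds $\alpha/4$ in magnitude. Since $M\le e^{2\ell}$, this has probability at most $Me^{-6\ell}\le e^{-4\ell}$.
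- All noise values are at most $\alpha/4$ in magnitude, but $\max_j|q_j(B_\tau,A)-a_j|>3\alpha/4$. For the true $B$ this maximum is at most $\alpha/4$, so the probability is at most $e^he^{-5h}\le e^{-4\ell}$.

Outside these events, $B_\tau$ misses no sampled query and so is not bad. We have $e_\tau(q)=0$ unless $B_\tau$ misses $q$. Hence the total weight grows by a factor of at most $1+(e-1)/10\le e^{0.18}$.

The initial weight is $k$, so every $q$ satisfies
$$\sum_\tau e_\tau(q)\le\ln k+0.18\,T<T/2.$$
A round in which $q$ has error at least $2\alpha$ contributes $1$ to this sum. Fewer than half of the rounds are of this kind, so the median has error at most $2\alpha$. ∎

**Lemma 3.2.** *Let the queries be $\rho$-Lipschitz. Suppose $\epsilon\rho_i\ge\sqrt y$ for the tables of $B$, and $\epsilon\rho_i\ge y$ for the tables of $A$. For neighbors in any one table, the steps of Algorithm 1 are purely DP, and their squared privacy parameters sum to at most $250000\,m^2\ell^4\epsilon^2/\alpha^2$.*

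*Proof.* Consider neighbors in table $i$, and fix all earlier outputs. In both cases $1/\rho_i^2\le\epsilon^2/y$.

Each $e_\tau(q)$ changes by at most $2/(\alpha\rho_i)$. So each draw in line 1 has parameter at most $4T/(\alpha\rho_i)\le20\ell/(\alpha\rho_i)$. Each measurement in line 2 has parameter $24\ell/(\alpha\rho_i)$. In one round, these steps contribute at most
$$M\cdot\frac{976\,\ell^2}{\alpha^2\rho_i^2}\le\frac{48800\,m\ell^3\epsilon^2}{\alpha^2}.$$

Line 3 does not read $B$. If table $i$ belongs to $A$, its parameter is $20h/(\alpha\rho_i)\le20m\ell\epsilon/\alpha$. Adding the square of this and multiplying by $T\le5\ell$ gives the claim. ∎

### 3.2 Multiple Tables

Suppose $\rho$ is not blocked. Write the connected components of the union of the active intervals, from left to right, as $[x_1,y_1],\dots,[x_G,y_G]$. Let *group $g$* consist of the active tables whose intervals lie in $[x_g,y_g]$. Then
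$$x_g>\sqrt{\min\{k,y_g\}}\qquad\text{and}\qquad x_{g+1}>y_g. \tag{4}$$
The first inequality holds because otherwise $s=\min\{k,y_g\}$ would show that $\rho$ is blocked.

> **Algorithm 2: Release$(\mathcal Q,\mathbf I,\rho)$**
>
> 1. In every query, replace the inactive tables by empty tables.
> 2. For $g=1,\dots,G$:
>    - If $y_g\ge k$, answer each current query with noise $\mathrm{Lap}(\alpha/(24\ell))$ and stop.
>    - Otherwise, set $\mathcal Q\leftarrow\text{Substitute}(\mathcal Q,\text{ group }g,\text{ all later groups},\ y_g)$.
> 3. The queries are now constants. Return them.

**Proposition 3.3.** *If $\rho$ is not blocked and the $k$ queries are $\rho$-Lipschitz, then Algorithm 2 is $(\epsilon,\delta)$-DP. With probability at least $1-\beta$, its error is at most*
$$E=3000\,(m\ell)^{5/2}.$$

*Proof.* The current queries are always $\rho$-Lipschitz, and stage $g$ reads only groups $g,\dots,G$. By (4), Lemma 3.2 applies to every call of Algorithm 1.

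In a stage with $y_g\ge k$, every remaining table has $\epsilon\rho_i>\sqrt k$. The squared parameters of its $k$ measurements therefore sum to at most $576\ell^2\epsilon^2/\alpha^2$, which is below the bound of Lemma 3.2. There are at most $m$ stages, so
$$\nu\le250000\,m^3\ell^4\epsilon^2/\alpha^2=\epsilon^2/(9\ell).$$
Privacy follows from (2).

Emptying an inactive table changes an answer by at most $n_i/\rho_i\le1$. Each stage adds error at most $2\alpha$, by Lemma 3.1 or the Laplace tail bound. The total failure probability is at most $3mTe^{-4\ell}\le\beta$. The number of stages plus the number of inactive tables is at most $m$, so the error is at most $2m\alpha=E$. ∎

*Proof of Theorem 1.2.* Note that $\Phi\ge\varphi(1)>0$. By Lemma 2.2, the vector $\rho_i=2\Phi/\Delta_i$ is not blocked. Applying Proposition 3.3 to the queries $q/(2\Phi)$ gives answers $a_q$ to the original queries with error at most $2\Phi E$.

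Output an instance $\widehat{\mathbf I}$ that minimizes $\max_q|q(\widehat{\mathbf I})-a_q|$. This is post-processing. Since $\mathbf I$ is a candidate, the error of $\widehat{\mathbf I}$ is at most $4\Phi E$. ∎

## 4 Lower Bound

We make every table a sparse checksum of one secret vector $u$. Changing one symbol of $u$ changes few tuples, so privacy for the tables protects the symbols of $u$. Table $i$ detects differences between secrets whose Hamming weight lies roughly in its interval.

If the intervals cover $[\sqrt s,s]$, then every large difference is detected by some table. Lipschitz queries can then measure $u$ to a precision finer than $\sqrt s$. This permits a reconstruction attack in the style of [5, 9].

### 4.1 Checksum Tables

We use a random expander code (compare [17]), and prove the form that we need. Write $|z|$ for the number of nonzero coordinates of $z$.

**Lemma 4.1.** *Let $s,n,\lambda,w$ be positive integers with $w\ge96$ and $e^w>2s$. Let $\mathbb F$ be a finite field with $|\mathbb F|\ge\max\{s,16\}$. There is a linear map $H:\mathbb F^s\to(\mathbb F^\lambda)^n$ such that:*

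1. *each input coordinate affects at most $w$ of the $n$ blocks;*
2. *if $1\le|z|\le n\lambda/96$, then $Hz$ has at least $\min\{w|z|,n\}/16$ nonzero blocks.*

*Proof.* For each $j\in[s]$, let $\Gamma(j)$ be the set of values of $w$ independent uniform draws from $[n]$. For $Z\subseteq[s]$, let $\Gamma(Z)=\bigcup_{j\in Z}\Gamma(j)$.

Fix $Z$ of size $t\ge1$, and let $P=\lfloor\min\{wt,n\}/8\rfloor$. If $P=0$, then $|\Gamma(Z)|>P$ always. Otherwise,
$$\Pr[|\Gamma(Z)|\le P]\le\Big(\frac{en}P\Big)^P\Big(\frac Pn\Big)^{wt}\le e^{wt/8}\,8^{-7wt/8}\le e^{-wt}.$$
Since $\sum_{t\ge1}s^te^{-wt}<1$, we can fix $\Gamma$ so that $|\Gamma(Z)|>\min\{w|Z|,n\}/8$ for every nonempty $Z$.

Now let $(Hz)_r=\sum_{j:\,r\in\Gamma(j)}z_jc_{r,j}$, with independent uniform $c_{r,j}\in\mathbb F^\lambda$. Property 1 is immediate.

Let $z$ have support $Z$ of size $t$, where $1\le t\le n\lambda/96$, and put $N=|\Gamma(Z)|$. Then $\lambda N\ge12t$. The $N$ blocks indexed by $\Gamma(Z)$ are independent and uniform. So the probability that at least half of them vanish is at most
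$$2^N|\mathbb F|^{-\lambda N/2}\le|\mathbb F|^{-\lambda N/4}\le|\mathbb F|^{-3t}.$$
There are at most $(s|\mathbb F|)^t\le|\mathbb F|^{2t}$ vectors of weight $t$, and $\sum_{t\ge1}|\mathbb F|^{-t}<1$. Hence some choice of coefficients gives property 2. ∎

### 4.2 The Hard Workload

Define
$$b=\lceil\log_2(75\,S^{202m})\rceil,\qquad \kappa=288\,b,\qquad \gamma=\frac1{256\,m\kappa b}.$$
Then $\gamma=\Theta(1/(m^3\log^2S))$, and $(\star)$ implies $d_i\ge2b$.

**Proposition 4.2.** *Assume $(\star)$, and let $\rho$ be blocked. There are $k$ queries, each $\rho$-Lipschitz with values in $[-1,1]$, for which no $(\epsilon,\delta)$-DP algorithm has error at most $\gamma$ with probability $0.9$ on every instance.*

*Proof.* Let the active intervals cover $[\sqrt{s_0},s_0]$, where $1\le s_0\le k$. Then also $s_0\le S$. It suffices to construct at most $k$ queries.

**Small windows.** Suppose $s_0<\kappa$. Some active table $i$ has $\epsilon\rho_i\le\sqrt\kappa$. Put $g=\min\{n_i,\lfloor1/\epsilon\rfloor\}$, so that $\rho_i\le2\sqrt\kappa\,g$.

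Compare the empty instance with one that has $g$ tuples in $R_i$ and no others. The query $\min\{1,|R_i|/\rho_i\}$ differs on them by at least $1/(2\sqrt\kappa)>2\gamma$. Accuracy and (3) would give $0.9\le e\,(0.1+1/75)$, which is false. From now on, assume $s_0\ge\kappa$.

**The instances.** Let $s$ be the largest power of two with $s\le s_0/\kappa$. Let
$$\mathbb F=\mathrm{GF}(2^b),\qquad w=\big\lceil\max\{100\ln S,\ 1/(m\epsilon)\}\big\rceil,\qquad \lambda_i=\lfloor d_i/b\rfloor-1\ge\frac{d_i}{3b}.$$
Take $H_i:\mathbb F^s\to(\mathbb F^{\lambda_i})^{n_i}$ from Lemma 4.1. For $u\in\mathbb F^s$, let $\mathbf I(u)$ have the tables
$$R_i=\{(r,(H_iu)_r):r\in[n_i]\}.$$
The index $r$ fits in $b$ bits, so each tuple fits in $d_i$ bits.

**Separation.** Viewing tables as multiplicity vectors, let
$$\operatorname{dist}(\mathbf I,\mathbf I')=\sum_i\|R_i-R_i'\|_1/\rho_i.$$
We claim that if $|u-u'|=t\ge1$, then
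$$\operatorname{dist}(\mathbf I(u),\mathbf I(u'))\ge\frac{\min\{1,\ t/\sqrt s\}}{16\,m\kappa}. \tag{5}$$

The point $t'=\max\{\kappa t,\sqrt{s_0}\}$ lies in $[\sqrt{s_0},s_0]$. So some active table $i$ has $\epsilon\rho_i\le t'\le S_i$. In particular $t\le S_i/\kappa\le n_i\lambda_i/96$, and Lemma 4.1 applies to $u-u'$.

Using $n_i>\rho_i$ and $w\ge1/(m\epsilon)$, the distance is at least
$$\frac{\min\{wt,n_i\}}{16\rho_i}\ge\frac1{16}\min\Big\{\frac t{mt'},\,1\Big\}=\frac1{16m}\min\Big\{\frac1\kappa,\ \frac t{\sqrt{s_0}}\Big\}.$$
Finally, $\sqrt{s_0}\le\sqrt{2\kappa s}\le\kappa\sqrt s$. This proves (5).

**The queries.** For $p\in[b]$, let $x^p(u)\in\{\pm1\}^s$ list the $p$th bits of the symbols of $u$. For each row $\sigma$ of an $s\times s$ Hadamard matrix, let
$$f_{p,\sigma}(u)=\langle\sigma,x^p(u)\rangle/\sqrt s,\quad\text{clipped to }[-2\sqrt b,\,2\sqrt b].$$
There are $sb\le s_0\le k$ such functions. Put $K=64\,m\kappa\sqrt b$. If $|u-u'|=t$, then (5) gives
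$$|f_{p,\sigma}(u)-f_{p,\sigma}(u')|\le\min\{2t/\sqrt s,\ 4\sqrt b\}\le K\operatorname{dist}(\mathbf I(u),\mathbf I(u')). \tag{6}$$

Extend to all instances by McShane's formula [15]:
$$q_{p,\sigma}(\mathbf I)=\min_u\big\{f_{p,\sigma}(u)/K+\operatorname{dist}(\mathbf I,\mathbf I(u))\big\},\quad\text{clipped to }[-1,1].$$
Each $q_{p,\sigma}$ is $\rho$-Lipschitz. By (6), $q_{p,\sigma}(\mathbf I(u))=f_{p,\sigma}(u)/K$.

**Reconstruction.** Let $u$ be uniform, and run an accurate algorithm on $\mathbf I(u)$. We have $sb\le S\le2^b$. By Hoeffding's inequality, the probability that any $f_{p,\sigma}(u)$ is clipped is at most $2sb\,e^{-2b}<0.01$. So with probability at least $0.89$, we learn every $\langle\sigma,x^p(u)\rangle/\sqrt s$ to within $K\gamma=1/(4\sqrt b)$.

The vectors $\sigma/\sqrt s$ form an orthonormal basis. Inverting it estimates each $x^p(u)$ with squared Euclidean error at most $s/(16b)$. Taking signs therefore makes at most $s/(16b)$ mistakes for each $p$. The resulting estimate $\widehat u$ has at most $s/16$ wrong symbols. Hence
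$$\frac1s\sum_j\Pr[\widehat u_j=u_j]\ge0.89\cdot\frac{15}{16}>0.8. \tag{7}$$

**Privacy.** Replacing $u_j$ by $0$ changes at most $w$ tuples in each table. By deleting before inserting, we join the two instances by at most $g=2mw$ neighboring steps without exceeding the size bounds. Here $\epsilon g\le202\,\epsilon m\ln S+2$.

After the replacement, the output is independent of the original $u_j$, so it guesses $u_j$ with probability $2^{-b}$. By (3) and $(\star)$,
$$\Pr[\widehat u_j=u_j]\le e^2S^{202\epsilon m}\big(2^{-b}+\delta/\epsilon\big)\le2e^2/75<0.2.$$
This contradicts (7). ∎

*Proof of Theorem 1.3.* By Lemma 2.2, the vector $\rho_i=\Phi/(2\Delta_i)$ is blocked. Multiply the queries of Proposition 4.2 by $\Phi/2$. ∎

## 5 Queries without Sensitivity Bounds

Join queries often have no useful global sensitivity, so we now give an instance-specific guarantee. Call an answer to $q$ *$\rho$-faithful* if it lies between the minimum and the maximum of $q(\mathbf J)$. Here $\mathbf J$ ranges over the instances obtained from $\mathbf I$ by deleting at most $\rho_i$ tuples from each table $i$.

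For a filtered count over a join of any shape, the error of such an answer is at most the number of join results that these deletions can destroy. The definition applies equally to non-monotone and recursive queries.

**Theorem 5.1.**

1. *Let $\rho$ be not blocked, and let $\mathcal Q$ consist of $k$ arbitrary queries with values in a public finite set $V\subset\mathbb R$, where $|V|\ge2$. There is an $(\epsilon,\delta)$-DP algorithm whose answers are all $(L\rho)$-faithful with probability at least $1-\beta$, where $L=\operatorname{poly}(m,\ell,\log|V|)$.*
2. *Assume $(\star)$, and let $\rho$ be blocked. There are $k$ queries with values in a set of size $O(m^3\log^2S)$ for which no $(\epsilon,\delta)$-DP algorithm makes all answers $(\rho/L')$-faithful with probability $0.9$ on every instance, where $L'=O(m^4\log^2S)$.*

*Proof.* For part 1, we combine Proposition 3.3 with the shifted-inverse and monotonization ideas of [10, 14]. Put
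$$R=\lceil\log_2|V|\rceil,\qquad \rho'=2R\rho,\qquad \epsilon'=\frac\epsilon{2R},\qquad \delta'=\frac\delta R,\qquad \beta'=\frac\beta{2R}.$$
Since $\epsilon'\rho'=\epsilon\rho$ and no new table becomes active, $\rho'$ is not blocked at privacy level $\epsilon'$. Let $E$ be the bound of Proposition 3.3 for these parameters.

Empty the tables that are inactive for $\rho'$, and continue to call the result $\mathbf I$. Define the weighted size $\|\mathbf J\|=\sum_i|R_i^{\mathbf J}|/\rho_i'$, summing over the active tables. The window with $s=1$ is not covered, so every active table has $1/\rho_i'<\epsilon'$. Releasing
$$z=\|\mathbf I\|+\mathrm{Lap}(1)-4E$$
is therefore $(\epsilon',0)$-DP. With probability at least $1-\beta'$, we have $3E\le\|\mathbf I\|-z\le5E$.

For $q\in\mathcal Q$ and $v\in V$, call $\mathbf J$ *low* if no $\mathbf J'\subseteq\mathbf J$ has both $\|\mathbf J'\|\ge z$ and $q(\mathbf J')\ge v$. Define
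$$F_{q,v}(\mathbf I)=\min\Big(\{3E\}\cup\big\{\|\mathbf I\|-\|\mathbf J\|:\mathbf J\subseteq\mathbf I\text{ is low}\big\}\Big).$$

For every value of $z$, this function is $\rho'$-Lipschitz. Adding a tuple to table $i$ raises it by at most $1/\rho_i'$, because the same $\mathbf J$ remains available. Adding a tuple cannot lower it, because sub-instances of low instances are low.

Let $v_-$ and $v_+$ be the minimum and maximum of $q$ on $\{\mathbf J\subseteq\mathbf I:\|\mathbf J\|\ge z\}$. On the event above:

- If $v>v_+$, then $\mathbf I$ is low, so $F_{q,v}(\mathbf I)=0$.
- If $v\le v_-$, then every low $\mathbf J\subseteq\mathbf I$ has $\|\mathbf J\|<z$, so $F_{q,v}(\mathbf I)=3E$.

Suppose we estimate $F_{q,v}(\mathbf I)$ to within $E$. An estimate of at least $3E/2$ certifies $v\le v_+$, and a smaller estimate certifies $v>v_-$.

Run a binary search over $V$ for all $k$ queries in parallel, calling Proposition 3.3 once in each of the $R$ rounds. For each query, maintain a lower endpoint that is at most $v_+$, initially $\min V$. Also maintain an upper endpoint that exceeds $v_-$, initially $+\infty$. When the two are consecutive, the lower endpoint lies in $[v_-,v_+]$, and we output it.

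Basic composition gives $(\epsilon,\delta)$-DP, and the failure probability is at most $(R+1)\beta'\le\beta$. Each instance used to define $v_\pm$ omits at most $5E\rho_i'$ tuples of table $i$, including when that table is inactive. So $L=10RE$ suffices.

For part 2, round the queries of Proposition 4.2 to the nearest multiple of $\gamma/2$, and let $L'=2m/\gamma$. Deleting at most $\rho_i/L'$ tuples from each table changes an unrounded query by at most $\gamma/2$. Faithful answers to the rounded queries would thus have error at most $3\gamma/4$ for the original ones. This contradicts Proposition 4.2. ∎

## 6 Conclusions and Discussion

For arbitrary queries, the optimal strategy can be read off the intervals $[\epsilon\rho_i,S_i]$. Tables connected through overlapping intervals are treated as one, and the resulting groups are substituted one after another. Several questions remain.

**Restricted query languages.** Our hard queries decode a code and are not linear queries over a join. Our results do not settle the optimal error for the class studied in [11]. What is the weakest relational language in which the third term of (1) appears?

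**Adaptive queries.** Algorithm 1 samples from a known workload. We do not know whether error $\widetilde O(\Phi)$ is achievable when queries arrive one at a time.

**Query-specific optimality.** Our lower bound holds for a worst-case workload with the given sensitivities. Corollary 1.4 shows that the Euclidean norm of the tuple sensitivities can underestimate the error polynomially. A characterization for each individual nonlinear workload under approximate DP would have to account for this effect.

## A Missing Proofs in Section 1

*Proof of (1).* First let $d=1$, and write $\varphi^\circ,\Phi^\circ$ for the resulting quantities. Then $\varphi^\circ(t)$ equals $\Delta_1t$ for $t\le n_1$, equals $\Delta_2t$ for $n_1<t\le n_2$, and is $0$ beyond. For $s\le n_2$, its infimum over $[\sqrt s,s]$ is:

- $\Delta_1\sqrt s$, if $s\le n_1$;
- $\min\{\Delta_1\sqrt s,\ \Delta_2n_1\}$, if $\sqrt s\le n_1<s$;
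- $\Delta_2\sqrt s$, if $n_1<\sqrt s$.

Maximizing over $s$ shows that $\Phi^\circ$ equals (1).

For general $d$, we have $\varphi^\circ(t)\le\varphi(t)\le d\,\varphi^\circ(t/d)$. The first inequality gives $\Phi\ge\Phi^\circ$. If $s\ge d$, multiplication by $d$ maps $[\sqrt{s/d},s/d]$ into $[\sqrt s,s]$, so the infimum of $\varphi$ there is at most $d\Phi^\circ$. If $s<d$, then $\varphi(s)\le d\Delta_1\le d\Phi^\circ$. Hence $\Phi\le d\Phi^\circ$. ∎

*Proof of Corollary 1.4.* Let $U=\max_i\Phi_i$. Adding tables can only increase $\varphi$, so $\Phi\ge U$.

For the upper bound, suppose $U<\xi<\Phi$, and put $K=\xi/U$ and $\rho_i=\xi/\Delta_i$. An active table has $\Delta_in_i>\xi>\Phi_i$. Therefore $\Phi_i=\Delta_i\sqrt{\min\{k,S_i\}}/\epsilon$, which gives
$$\epsilon\rho_i\ge K\sqrt{\min\{k,S_i\}}.$$

By Lemma 2.2, the active intervals cover some $[\sqrt s,s]$ with $s\le\min\{k,S\}$. Take a minimal subcover, with left endpoints $t_1>\dots>t_p$, and set $t_0=s$. The $j$th interval has right endpoint at least $t_{j-1}$, and $t_{j-1}\le k$. So $t_j\ge K\sqrt{t_{j-1}}$. Iterating,
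$$\sqrt s\ge t_p\ge K^{2(1-2^{-p})}s^{2^{-p}}.$$
This rearranges to $K\le s^{\theta_p}\le S^{\theta_m}$. Letting $\xi$ tend to $\Phi$ proves the bound.

For tightness, take a large integer $X$ and put $K=X^{\theta_m}$. Let $t_0=X$ and $t_j=K\sqrt{t_{j-1}}$. This sequence decreases to $t_m=\sqrt X$. Choose
$$\epsilon=1,\qquad k=X,\qquad d_j=d=\lceil1200\,m\ln X\rceil,\qquad n_j=\lceil t_{j-1}/d\rceil,\qquad \Delta_j=1/t_j.$$
For large $X$, we have $t_{j-1}\le S_j\le2t_{j-1}$. So $X\le S\le2mX\le X^2$, and the width condition in $(\star)$ holds.

For $t\in[t_j,t_{j-1}]$, table $j$ gives $\varphi(t)\ge1/d$. These intervals cover $[\sqrt X,X]$, so $\Phi\ge1/d$. On the other hand, $\Phi_j\le\sqrt{2t_{j-1}}/t_j=\sqrt2/K$. Thus $\Phi/U\ge K/(\sqrt2\,d)=\Omega(S^{\theta_m}/\log S)$. ∎
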